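\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\fh}{\mathfrak h}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\bom}{\overline\omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{Strong limit laws at almost every point for local empirical processes with a data-driven global bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an i.i.d.\ sample in $\RR^d$ with a continuous positive density on an open set, let $G_{n,h,t}$ be the local empirical process at $t$ with bandwidth $h$, indexed by a regular class of VC type. Let $\hat h_n\in[n^{-a},n^{-b}]$, $0<b<a<1/d$, be chosen from the data by any rule that does not depend on $t$. We show that, outside a deterministic set of points of Hausdorff dimension zero, Lipschitz functionals of $G_{n,\hat h_n,t}$ with subpolynomial norming have the same almost sure upper and lower limits as if $(\hat h_n)$ were independent of the sample. This comes from a transfer principle that holds for every sampling law and every local statistic whose tuning carries little information. Outside a set of dimension zero we also prove Strassen's law with the norming $(2\log N_n)^{1/2}$, where $N_n$ counts the unit squares visited by $(\log m,\log\hat h_m)$, $m\le n$. For rules with $N_n=O(\log n)$, this law can fail throughout a compact set if and only if the set carries no measure with a Dini modulus of continuity. If the rule is non-anticipating, with $\hat h_n$ nonincreasing and $n\hat h_n^d$ nondecreasing, the outer half of the law holds at every point.
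\end{abstract}

\section{Introduction}

Let $(X_i)_{i\ge1}$ be independent random vectors in $\RR^d$ with common law $P$. We write $|\cdot|$ for the maximum norm, $B(t,r)$ for its closed balls, $I:=B(0,1)$ and $\log_2u:=\log\log(u\vee3)$. Except in Theorem \ref{T1}, which needs neither of them, we make two assumptions.

\begin{description}
\item[(Hf)] On an open set $O$, the law $P$ has a continuous and positive density $f$.
\item[(HG)] $\cG$ is a uniformly bounded class of Borel functions vanishing outside $I$. Both $\cG$ and $\cG^*:=\{g(\cdot/\rho):g\in\cG,\ e^{-1}\le\rho\le1\}$ are pointwise measurable and of VC type. For some $\kappa\in(0,1]$, $\sup_{g\in\cG}\|g(\cdot/\rho)-g\|_2=O((1-\rho)^\kappa)$ as $\rho\uparrow1$.
\end{description}
Here $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. A class is of VC type if its covering numbers in $L^2(Q)$ are at most $(A/\eps)^v$, uniformly in the probability measure $Q$. For $t\in O$ and $h>0$, the local empirical process is
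\begin{equation}\label{defG}
G_{n,h,t}(g):=\frac{S_n(g,h,t)}{(nh^df(t))^{1/2}},\qquad
S_n(g,h,t):=\sum_{i=1}^n\Big[g\Big(\frac{X_i-t}h\Big)-\EE g\Big(\frac{X_1-t}h\Big)\Big].
\end{equation}
We view it in $\ell^\infty(\cG)$, with the supremum norm $\|\cdot\|$. The Strassen ball is the compact set
$$\cS:=\{g\mapsto\langle g,\varphi\rangle:\ \|\varphi\|_2\le1\}.$$
We write $x_n\leadsto\mathcal K$ if $(x_n)$ is relatively compact with cluster set $\mathcal K$. The uniform law on $[0,1]$ and $\cG=\{1_{[0,s]}:0\le s\le1\}$ give the local uniform empirical process. A class reduced to one Lipschitz kernel gives the centred kernel density estimator.

For a deterministic sequence with $h_n\downarrow0$, $nh_n^d\uparrow\infty$ and $nh_n^d/\log_2n\to\infty$, the basic result is the almost sure law
\begin{equation}\label{mason}
G_{n,h_n,t}/(2\log_2n)^{1/2}\leadsto\cS.
\end{equation}
It is due to Mason (1988) in the uniform case and to Einmahl and Mason (1997) for classes of functions. Its companions include the nonstandard laws of Deheuvels and Mason (1990) and the Chung-type laws of Deheuvels (2000).

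In practice the bandwidth is computed from the sample. The usual remedy is a bound that holds for all $h$ in a range; see Einmahl and Mason (2005) and, at a fixed point, Dony and Einmahl (2009) and Armstrong and Koles\'ar (2018). In the uniform case, Varron (2012a) proved that the distance from $G_{n,h,t}/(2\log_2n)^{1/2}$ to $\sqrt2\,\cS$ tends to zero uniformly in such a range, and he asked whether $\sqrt2$ can be removed. For polynomial ranges it cannot. This factor already occurs in the law of Cs\'aki (1977) for the standardised empirical process, and it also follows from Theorem \ref{T4} below. So uniformity in the bandwidth cannot deliver \eqref{mason} for a data-driven $\hat h_n$. The other known route is to show that $\hat h_n$ stays almost surely close to a deterministic sequence. That has to be done rule by rule, and such information is rarely available (Varron, 2008).

We address the underlying question directly: \emph{which strong limit laws survive a data-driven choice of the bandwidth, when the behaviour of the rule is unknown?} A rule can pick a bandwidth for which the process is exceptional at one point, but a global bandwidth has to serve many nearly independent windows at once. We prove that, for bandwidths in a polynomial range and at all points outside a set of dimension zero, the dependence on the data has no effect on the upper and lower limits of Lipschitz functionals. For Strassen's law we find the exact norming and, for rules that visit $O(\log n)$ cells in the sense of \S\ref{S2}, we characterise the compact sets of points that can be exceptional.

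The closest earlier work is Varron (2011, 2012b), from which we take the idea of integrating over the location $t$. He obtained Strassen laws at almost every location for deterministic bandwidths. By a second moment bound, he also showed that the distribution of $G_{n,h,t}$ over $t$ approaches a Gaussian law uniformly in $h$. Strong laws along a random bandwidth sequence require control of rare events, simultaneously over all possible histories of the rule. We get it from an exponential inequality for spatial averages. Paying for a selection by counting its possible outcomes is a familiar idea in adaptive data analysis (Dwork \emph{et al.}, 2015).

The results are stated in \S\ref{S2} and proved, in the same order, in \S\ref{S3}--\S\ref{S7}.

\section{Main results}\label{S2}

For a probability measure $\mu$ on $\RR^d$, set $\omega_\mu(r):=\sup_x\mu(B(x,r))$. For a Borel set $B$, let $x^B:=x$ if $x\in B$ and $x^B:=\partial$ otherwise, where $\partial$ is an extra point. A random field $\xi$ with values in $[-\infty,\infty]$ is \emph{$(n,r)$-local} if, for some Borel function $\Xi$,
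$$\xi(t)=\Xi\big(t,X_1^{B(t,r)},\dots,X_n^{B(t,r)}\big),\qquad t\in\RR^d.$$

In the first theorem $P$ is arbitrary. Let $\Theta$ be a set of sequences $\theta=(\theta_n)_{n\ge1}$ of tuning parameters of any nature, and let $\Theta_n$ be the set of their initial segments of length $n$. Fix $b>0$. For $\theta\in\Theta$, let $T_n(\theta,\cdot)$ be an $(n,n^{-b})$-local field that depends on $\theta$ only through $(\theta_1,\dots,\theta_n)$. If $t$ is not an atom of $P$, each observation eventually leaves $B(t,n^{-b})$. By the zero-one law, $\limsup_nT_n(\theta,t)$ is then almost surely equal to a constant, which we call $\Lambda(\theta,t)$. A strong limit theorem for deterministic tuning is a computation of $\Lambda$.

\begin{theo}\label{T1}
Assume that the sets $\Theta_n$ are finite and that $\log\sharp\Theta_n\le n^{\beta+o(1)}$ for some $\beta\ge0$.
\begin{enumerate}
\item[(i)] Let $\mu$ be a compactly supported probability measure with $\omega_\mu(r)=O(r^\alpha)$ for some $\alpha>\beta/b$. Then almost surely, for every $\theta\in\Theta$,
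$$\limsup_{n\to\infty}T_n(\theta,t)=\Lambda(\theta,t)\quad\text{for $\mu$-almost every $t$.}$$
\item[(ii)] For any random element $\hat\theta$ of $\Theta$, and every $t$ outside a deterministic set of Hausdorff dimension at most $\beta/b$, we have $\limsup_nT_n(\hat\theta,t)=\Lambda(\hat\theta,t)$ almost surely.
\item[(iii)] If $b<1/d$ and $\beta\le bd$, the bound $\beta/b$ is attained for some $P$, $\Theta$, $T_n$ and $\hat\theta$. For $\beta=bd$ the equality in (ii) can fail at every point of a cube.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: For Lebesgue measure, the condition $\beta<bd$ says that the rule uses polynomially fewer bits than there are windows. The assumption on $\Theta_n$ holds if a parameter takes polynomially many values and is revised at most $n^\beta$ times up to time $n$. It also holds for a bandwidth function with such values that is constant on each of $n^\beta$ given regions and is revised at dyadic times. No regularity of $T_n$ and no lower bound on the bandwidth is required.

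\medskip
For the process \eqref{defG} the restriction on information can be dropped. A \emph{selector} is any sequence $(\hat h_n)$ of positive random variables. It may be recomputed for each $n$ and may depend on the whole infinite sample. Fix $0<b<a<1/d$. Let $\mathcal V$ be the set of all sequences $\bv=(h_n,u_n,z_n)$ of real triples such that $h_n>0$,
\begin{equation}\label{range}
n^{-a}\le h_n\le n^{-b}\quad\text{for all large $n$,}
\end{equation}
and $|u_n|+|z_n|\le n^{o(1)}$. Let $\Phi$ be a Lipschitz function on $\ell^\infty(\cG)\times\RR$ such that $\Phi(G_{n,h,t},z)$ is Borel in $(h,t,z,X_1,\dots,X_n)$. Put
$$T_n(\bv,t):=u_n\Phi(G_{n,h_n,t},z_n),$$
and let $\Lambda(\bv,t)$ be the almost sure value of its upper limit for deterministic $\bv$.

\begin{theo}\label{T2}
Assume (Hf) and (HG). Let $\mu$ be a probability measure with compact support in $O$ and $\omega_\mu(r)=O(r^\alpha)$ for some $\alpha>0$. Then almost surely, for every $\bv\in\mathcal V$,
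$$\limsup_{n\to\infty}T_n(\bv,t)=\Lambda(\bv,t)\quad\text{for $\mu$-almost every $t$.}$$
Consequently, let $(\hat h_n,\hat u_n,\hat z_n)$ be any random element of $\mathcal V$, and let $G'$ be built on a second sample from $P$, independent of everything else. For every $t\in O$ outside a deterministic set of Hausdorff dimension zero, almost surely,
$$\limsup_{n\to\infty}\hat u_n\Phi(G_{n,\hat h_n,t},\hat z_n)=\limsup_{n\to\infty}\hat u_n\Phi(G'_{n,\hat h_n,t},\hat z_n).$$
\end{theo}

\noindent\textbf{Remark}: Changing the sign of $u_n$ gives lower limits. The functionals $\|G\|-z$, $\dist(G,z\cS)$ and $\|G-z\varphi\|$ with $\varphi\in\cS$ are all allowed. These are the functionals in which upper class results, clustering rates and Chung-type laws are expressed.

\medskip
Our next result identifies the limit in Strassen's law for irregular sequences, in a wider range of bandwidths and for much thinner measures. The \emph{cell} of $(n,h)$ is $(\lfloor\log n\rfloor,\lfloor\log(1/h)\rfloor)$. For $\bh=(h_n)$, let $\mathcal C(\bh)$ be the set of cells of the pairs $(n,h_n)$, and let $N_n=N_n(\bh)$ be the number of distinct cells among the first $n$ pairs. Fix numbers $\fh_n\in(0,1]$ with
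\begin{equation}\label{low}
n\fh_n^d/\log_2n\to\infty .
\end{equation}
If $\fh_n\le h_n\le1$, then $N_n\ge\log n$ and $N_n=O((\log n)^2)$.

\begin{theo}\label{T3}
Assume (Hf), (HG) and \eqref{low}. Let $\mu$ be a probability measure with compact support in $O$. Almost surely, for every sequence $\bh$ such that $\fh_n\le h_n\le1$ for large $n$ and
\begin{equation}\label{summ}
\sum_{(k,l)\in\mathcal C(\bh)}\omega_\mu(e^{-l})<\infty,
\end{equation}
we have, for $\mu$-almost every $t$,
\begin{equation}\label{lil}
G_{n,h_n,t}/(2\log N_n)^{1/2}\leadsto\cS .
\end{equation}
Consequently, any selector such that $\fh_n\le\hat h_n\le n^{-b}$ for large $n$, where $b>0$, satisfies \eqref{lil} almost surely at every $t\in O$ outside a deterministic set of Hausdorff dimension zero.
\end{theo}

\noindent\textbf{Remark}: The norming depends only on the bandwidths that were used, so it is observable. For example, let $\hat f_{n,h}$ be the density estimator with a Lipschitz kernel $K$ supported in $I$, and let $f_h$ be its expectation for deterministic $h$. For such a selector and such a point $t$, almost surely,
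$$\limsup_{n\to\infty}\pm\Big(\frac{n\hat h_n^d}{2\log N_n}\Big)^{1/2}\big(\hat f_{n,\hat h_n}(t)-f_{\hat h_n}(t)\big)=\|K\|_2f(t)^{1/2}.$$

\medskip
We now turn to the exceptional points. Call a selector \emph{sparse} if, almost surely, it satisfies \eqref{range} and $N_n=O(\log n)$. Then $\log N_n\sim\log_2n$, and \eqref{lil} is exactly \eqref{mason}. The condition on $N_n$ holds if $\hat h_n\downarrow$ and $n\hat h_n^d\uparrow$, and also if the bandwidth is revised only along a geometric sequence of sample sizes. Call a selector \emph{non-anticipating} if $\hat h_n$ is a function of $X_1,\dots,X_n$ and of an auxiliary variable independent of the sample. A \emph{Dini measure} is a probability measure $\mu$ with
$$\int_0^1\omega_\mu(r)\,\frac{dr}r<\infty .$$

\begin{theo}\label{T4}
Assume (Hf) and (HG). Let $0<b<a<1/d$, and let $E\subset O$ be compact and nonempty.
\begin{enumerate}
\item[(i)] If $E$ carries a Dini measure $\mu$, then for every sparse selector and $\mu$-almost every $t$,
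$$G_{n,\hat h_n,t}/(2\log_2n)^{1/2}\leadsto\cS\quad\text{almost surely.}$$
\item[(ii)] If $E$ carries no Dini measure, there is a sparse non-anticipating selector, depending on $P$ and $E$, such that for every $t\in E$,
$$G_{n,\hat h_n,t}/(2\log_2n)^{1/2}\leadsto\sqrt2\,\cS\quad\text{almost surely.}$$
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: Thus if some sparse rule breaks the law at every point of $E$, then a single rule reaches the ball $\sqrt2\,\cS$ at every point of $E$. Sets of positive Hausdorff dimension fall under (i). Sets of zero logarithmic capacity fall under (ii), because a Dini measure has a bounded logarithmic potential on $E$. The case $E=\{t\}$ shows that the outer bound of Varron (2012a) is exact in the range \eqref{range}.

\medskip
The rule in (ii) makes large jumps. Our last result shows that, along a non-anticipating rule with the classical monotonicity properties, the factor $\sqrt2$ disappears at every point.

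\begin{theo}\label{T5}
Assume (Hf), (HG) and \eqref{low}. Let $(\hat h_n)$ be non-anticipating. Suppose that, almost surely and for large $n$, $\hat h_n\ge\fh_n$, $\hat h_n\downarrow0$ and $n\hat h_n^d$ is nondecreasing. Then for every $t\in O$, almost surely,
$$\dist\big(G_{n,\hat h_n,t}/(2\log_2n)^{1/2},\ \cS\big)\to0 .$$
\end{theo}

\section{Proof of Theorem \ref{T1}}\label{S3}

\subsection{An exponential inequality for spatial averages}

The observations falling in disjoint sets are not independent. The next lemma replaces Poissonisation, and it applies to statistics that depend on the order of the observations. It is a multinomial analogue of an inequality of Carlen, Lieb and Loss (2006) for random permutations.

\begin{lem}\label{BL}
Let $B_1,\dots,B_M$ be disjoint Borel sets. For each $j$, let $F_j$ be a bounded nonnegative Borel function of $(X_1^{B_j},\dots,X_n^{B_j})$. Then
$$\EE\prod_{j=1}^MF_j\le\prod_{j=1}^M(\EE F_j^2)^{1/2}.$$
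\end{lem}

\begin{proof}
First let $n=1$. By adding a small constant to $F_j$ and rescaling, we may assume $F_j(\partial)=1$. We may also assume $q_j:=P(B_j)>0$. With $x_j:=\EE(F_j\mid X_1\in B_j)$,
$$\EE\prod_jF_j=1+\sum_jq_j(x_j-1),\qquad \EE F_j^2\ge1+q_j(x_j^2-1).$$
If $q+q'\le1$ and $z=(qx+q'y)/(q+q')$, then
\begin{multline*}
\big(1+q(x^2-1)\big)\big(1+q'(y^2-1)\big)-\big(1+(q+q')(z^2-1)\big)\\
=qq'\Big[(xy-1)^2+\Big(\frac1{q+q'}-1\Big)(x-y)^2\Big]\ge0 .
\end{multline*}
Merge the sets one at a time. With $q=\sum q_j$ and $z=\sum q_jx_j/q$, we get
$$\prod_j\EE F_j^2\ge1+q(z^2-1)\ge\big(1+q(z-1)\big)^2=\Big(\EE\prod_jF_j\Big)^2 .$$
For general $n$, integrate in $X_n$ only. The case $n=1$ bounds the result by $\prod_j(\EE_{X_n}F_j^2)^{1/2}$. The $j$-th factor is a function of $(X_i^{B_j})_{i<n}$, so induction applies.
\end{proof}

\begin{lem}\label{conc}
Let $\mu$ be a compactly supported probability measure and $\xi$ an $(n,r)$-local field with values in $[0,1]$. Set $W:=\int\xi\,d\mu$ and $\bom(r):=2^{d+1}\omega_\mu(r)$. Then for $y>0$,
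\begin{align}
\PP\big(W\ge2\EE W+y\bom(r)\big)&\le e^{-y},\label{c1}\\
\PP\big(W\le\tfrac12\EE W-y\bom(r)\big)&\le e^{-y}.\label{c2}
\end{align}
If $\EE W\le p$ and $0<p<x$, then
\begin{equation}\label{c3}
\PP(W\ge x)\le(ep/x)^{x/\bom(r)}.
\end{equation}
\end{lem}

\begin{proof}
Write $\omega=\omega_\mu(r)$ and $\bom=\bom(r)$. For $z\in\mathbb Z^d$, let $W_z$ be the integral of $\xi$ over $2rz+[0,2r)^d$. Then $0\le W_z\le\omega$, and $W_z$ is a function of the $X_i^{B_z}$, where $B_z:=2rz+[-r,3r)^d$. Within each of the $2^d$ classes of $z$ modulo $2$, the sets $B_z$ are disjoint. Apply H\"older's inequality across the classes and Lemma \ref{BL} within each class. For real $s$ this gives
$$\EE e^{sW/\bom}\le\prod_z\big(\EE e^{sW_z/\omega}\big)^{2^{-d-1}}\le\exp\big((e^s-1)\EE W/\bom\big),$$
where we used $e^{su}\le1+(e^s-1)u$ on $[0,1]$. Now apply Markov's inequality with $s=1$, $s=-1$ and $s=\log(x/p)$.
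\end{proof}

\subsection{Proof of (i)}

Choose $\gamma>1$ with $\gamma\beta<\alpha b$, and an integer $L\ge1$ with $\gamma^{1-L}<\alpha b$. Let $n_j:=\lceil\exp(\gamma^j)\rceil$ and, for $j\ge L$,
$$r_j:=n_j^{-b},\qquad m_j:=n_{j-L+1},\qquad y_j:=\log\sharp\Theta_{n_{j+1}}+j .$$
These choices ensure that
\begin{equation}\label{sums}
\sum_j(m_j+y_j)\,\bom(r_j)<\infty .
\end{equation}
Fix a rational $c$. Let $A_j(\theta,t)$ be the event that $T_n(\theta,t)>c$ for some $n\in(n_j,n_{j+1}]$. Let $A'_j(\theta,t)$ be the same event computed after replacing $X_1,\dots,X_{m_j}$ by $\partial$, and let $p_j(\theta,t)$ be its probability. The indicator of $A'_j$ is $(n_{j+1},r_j)$-local and involves only the $X_i$ with $m_j<i\le m_{j+L}$. Hence the events $A'_j$ are independent along each residue class modulo $L$.

The events $A_j$ and $A'_j$ agree, for all $\theta$, unless $t\in U_j:=\bigcup_{i\le m_j}B(X_i,r_j)$. For every sample, $\mu(U_j)\le m_j\omega_\mu(r_j)$, so $\mu(\limsup U_j)=0$ by \eqref{sums}. By Fubini's theorem, $\mu$-almost every $t$ is also almost surely outside $\limsup U_j$. For such $t$ and deterministic $\theta$, the Borel--Cantelli lemmas show that $\PP(T_n(\theta,t)>c\text{ i.o.})$ equals $1$ if $\sum_jp_j(\theta,t)=\infty$, and $0$ otherwise. So $\Lambda(\theta,t)$ is the supremum of the rationals $c$ for which this series diverges. It remains to prove that almost surely, for every $\theta$ and $\mu$-almost every $t$,
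\begin{equation}\label{BC}
A'_j(\theta,t)\text{ occurs infinitely often}\iff\sum_jp_j(\theta,t)=\infty .
\end{equation}
We follow the usual proof of L\'evy's conditional Borel--Cantelli lemma, with Lemma \ref{conc} in place of conditional expectations.

\emph{Convergent case.} Fix an integer $M$. Let $w_j(\theta,t)$ be the indicator of $\sum_{i\le j}p_i(\theta,t)\le M$. It is deterministic and depends on $\theta$ only through its first $n_{j+1}$ terms. Apply \eqref{c1} with $y=y_j$ to each element of $\Theta_{n_{j+1}}$. The total probability of failure is at most $e^{-j}$. Hence almost surely, for all large $j$ and all $\theta$,
$$\int w_j1_{A'_j}\,d\mu\le2\int w_jp_j\,d\mu+y_j\bom(r_j).$$
Since $\sum_jw_jp_j\le M$, the right side is summable. So $\sum_jw_j1_{A'_j}<\infty$ $\mu$-almost everywhere. Where $\sum_jp_j\le M$, all the $w_j$ equal $1$. As $M$ is arbitrary, this proves the direct implication in \eqref{BC}.

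\emph{Divergent case.} Fix $J\ge L$ and let $j$ run through $J,J+L,J+2L,\dots$ Let $v_j(\theta,t)$ be the indicator that none of $A'_J,A'_{J+L},\dots,A'_{j-L}$ occurs. It is determined by $t$, by $X_1,\dots,X_{m_j}$ and by the first $m_j$ terms of $\theta$. Condition on these observations and apply \eqref{c2}, with the same union bound. Almost surely, for all large $j$ in the progression and all $\theta$,
$$\int v_jp_j\,d\mu\le2\int v_j1_{A'_j}\,d\mu+2y_j\bom(r_j).$$
Since $\sum_jv_j1_{A'_j}\le1$, we get $\sum_jv_jp_j<\infty$ $\mu$-almost everywhere. If only finitely many $A'_j$ occur at $t$, then for every large $J$ all the $v_j$ equal $1$ at $t$. Taking $L$ consecutive values of $J$ gives $\sum_jp_j(\theta,t)<\infty$. This completes the proof of \eqref{BC}. \qed

\subsection{Proofs of (ii) and (iii)}\label{dim}

Discard the countably many atoms of $P$. The function $\Lambda$ is jointly measurable, since $\arctan\Lambda=\EE\arctan\limsup_nT_n$. So the set $\mathcal N$ of points at which the equality in (ii) fails with positive probability is Borel. Suppose that its dimension exceeds some $\alpha>\beta/b$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), a compact subset of $\mathcal N$ carries a probability measure with $\omega_\mu(r)=O(r^\alpha)$. But (i) and Fubini's theorem give $\mu(\mathcal N)=0$. This proves (ii).

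For (iii), let $P$ be uniform on $[-1,2]^d$. Let $E\subset[0,1]^d$ be a compact set with Hausdorff and box dimension $\beta/b$, and take $E=[0,1]^d$ if $\beta=bd$. When $n$ is a power of $2$, let $\theta_n$ assign an integer in $\{0,\dots,n\}$ to each cube of the grid of mesh $n^{-b}$ that meets $E$. For other $n$, let $\theta_n$ be void. Then $\log\sharp\Theta_n\le n^{\beta+o(1)}$.

Set $T_n(\theta,t)=1$ if $n$ is a power of $2$, $t\in E$, and the integer assigned to the cube of $t$ equals the number of points $X_1,\dots,X_n$ in that cube. Otherwise set $T_n(\theta,t)=0$. For deterministic $\theta$ we have $\PP(T_n=1)=O(n^{-(1-bd)/2})$, which is summable along the powers of $2$. Hence $\Lambda=0$. If $\hat\theta$ records the true counts, then $\limsup_nT_n(\hat\theta,t)=1$ for all $t\in E$. \qed

\section{Proof of Theorem \ref{T2}}\label{S4}

We use three standard inequalities. They are due respectively to Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1), to Talagrand, in the form given by Bousquet (2002), and to Montgomery-Smith (1993).

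\begin{fact}\label{F1}
Let $\mathcal F$ be a pointwise measurable class with envelope $F\le U$. Suppose that for all $Q$ and $0<\eps\le1$ it can be covered by $(A/\eps)^v$ balls of radius $\eps\|F\|_{L^2(Q)}$ in $L^2(Q)$, where $A\ge e$ and $v\ge1$. Let $\sup_{\mathcal F}Pg^2\le s^2\le PF^2$. Put $\ell:=v\log(A\|F\|_{L^2(P)}/s)$ and $M_n:=\sup_{\mathcal F}|\sum_{i\le n}(g(X_i)-Pg)|$. For a universal constant $c$ and all $x>0$,
\begin{gather*}
\EE M_m\le c\big(s\sqrt{m\ell}+U\ell\big),\qquad
\PP\big(M_m>c(\EE M_m+s\sqrt{mx}+Ux)\big)\le e^{-x},\\
\PP\big(\max_{n\le m}M_n>x\big)\le c\,\PP(M_m>x/c).
\end{gather*}
\end{fact}

Let $\cH$ be a uniformly bounded, pointwise measurable class of VC type whose elements vanish outside $I$. Suppose that $B(t,h)\subset O$ and $f\le2f(t)$ on $B(t,h)$. Apply Fact \ref{F1} with $F=U1_{B(t,h)}$ and $s^2=\min(2\sigma^2h^df(t),PF^2)$. For $\sigma>0$ and $x\ge C_\cH\log(2+1/\sigma)$, we obtain
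\begin{equation}\label{max}
\PP\Big(\max_{n\le m}\ \sup_{g\in\cH,\ \|g\|_2<\sigma}|S_n(g,h,t)|>c_0\sigma\big(mh^df(t)x\big)^{1/2}+C_\cH x\Big)\le c_0e^{-x}.
\end{equation}
Here $c_0$ is universal and $C_\cH$ depends only on $\cH$ and $d$. We shall apply this to classes of linear combinations, with bounded coefficients and a fixed number of terms, of elements of $\cG^*$ and of dilates of finitely many Lipschitz functions. Such classes have the required properties.

For $n'\le n$ and $h\le h'$, put $\rho=h/h'$ and $w=(n'h'^d/(nh^d))^{1/2}$. Then
\begin{equation}\label{dec}
(n'h'^df(t))^{1/2}\big(G_{n,h,t}-G_{n',h',t}\big)(g)=S_n\big(wg(\cdot/\rho)-g,h',t\big)+(S_n-S_{n'})(g,h',t).
\end{equation}

\emph{Discretisation.} Fix $0<\eps<\min(1,\alpha b/12)$. For $k$ large set $\delta=2^{-\eps k}$. Consider the quadruples $(n,h,u,z)$ with
$$2^k\le n<2^{k+1},\qquad n^{-a}\le h\le n^{-b},\qquad|u|,|z|\le1/\delta .$$
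Round $n$ down to $n'\in2^k+\lceil\delta2^k\rceil\mathbb Z$, round $h$ up to $h'\in e^{\delta\mathbb Z}$, and round $u,z$ down to $u',z'\in\delta\mathbb Z$. The set $\mathcal I_k$ of rounded quadruples has $O(k\delta^{-6})$ elements.

Fix $t\in O$. For each of the $O(k\delta^{-2})$ pairs $(n',h')$, apply \eqref{max} with $x=Ck$, where $C$ is a large constant. For the first term of \eqref{dec}, take $\sigma$ of order $\delta^\kappa$ and $m=2^{k+1}$. For the second term, take $\sigma$ constant and $m=\lceil\delta2^k\rceil$. For $G_{n',h',t}$ itself, take $\sigma$ constant and $m=2^{k+1}$. The probabilities are summable, and $n'h'^d$ is at least of order $2^{(1-ad)k}$. Hence there is $\eps'>0$ such that almost surely, uniformly over the quadruples,
\begin{equation}\label{osc}
\|G_{n,h,t}-G_{n',h',t}\|=O(n^{-\eps'}),\qquad\|G_{n',h',t}\|=O(\sqrt{\log n}).
\end{equation}

\emph{Transfer.} An upper limit depends on which rounded quadruples are visited, and not on the order of the visits. So let $\Theta$ consist of the sequences $\theta$ for which $\theta_{2^{k+1}}$ is a subset of $\mathcal I_k$ for each large $k$, all other terms being empty. Then $\log\sharp\Theta_n\le n^{6\eps+o(1)}$. With $\max\emptyset=-\infty$, put
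$$\widetilde T_n(\theta,t):=\max\{u'\Phi(G_{n',h',t},z'):(n',h',u',z')\in\theta_n\}$$
for $t\in O$, and $\widetilde T_n=0$ elsewhere. This field is $(n,n^{-b/2})$-local. Since $12\eps<\alpha b$, Theorem \ref{T1}(i) applies to it. Call its limit $\widetilde\Lambda$.

For $\bv\in\mathcal V$, let $\theta(\bv)$ record the rounded values of those $(n,h_n,u_n,z_n)$ that lie in the ranges above. This covers all large $n$. Under \eqref{osc}, the Lipschitz property of $\Phi$ and the bound $|u_n|+|z_n|\le n^{o(1)}$ show that rounding changes $T_n(\bv,t)$ by $o(1)$. Thus \eqref{osc} implies
$$\limsup_nT_n(\bv,t)=\limsup_n\widetilde T_n(\theta(\bv),t)\quad\text{for all }\bv\in\mathcal V .$$
In particular $\Lambda(\bv,t)=\widetilde\Lambda(\theta(\bv),t)$. By Fubini's theorem, almost surely \eqref{osc} holds at $\mu$-almost every $t$. The first assertion follows.

The argument of \S\ref{dim} now shows that, for random $\hat\bv$ and $t$ outside a set of dimension zero, $\limsup_nT_n(\hat\bv,t)=\Lambda(\hat\bv,t)$ almost surely. Conditioning on $\hat\bv$ shows that the upper limit built on $G'$ has the same value. \qed

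\section{Proof of Theorem \ref{T3}}\label{S5}

\subsection{Reduction to real statistics on a grid}

Let $(\psi_i)$ be an orthonormal basis of $L^2(I)$ made of Lipschitz functions on $\RR^d$, each vanishing outside $I$ and near the origin. It can be obtained by the Gram--Schmidt procedure. Let $\pi_p$ be the projection on the span of $\psi_1,\dots,\psi_p$. Since $\cG$ is totally bounded in $L^2(I)$,
$$\sigma_p:=\sup_{g\in\cG}\|g-\pi_pg\|_2\to0 .$$
Let $\Psi$ be the countable set of nonzero finite rational combinations of the $\psi_i$, each divided by its norm.

For an integer $q\ge1$, the \emph{$q$-cell} of $(n,h)$ is $c=(k,l):=(\lfloor q\log n\rfloor,\lfloor q\log(1/h)\rfloor)$. We call $k$ its \emph{column}, and we set $n_c:=\lceil e^{k/q}\rceil$ and $h_c:=e^{-l/q}$. Then
$$n_c\le n\le e^{1/q}n_c,\qquad e^{-1/q}h_c\le h\le h_c .$$
A $q$-cell is \emph{admissible} if it comes from a pair with $\fh_n\le h\le1$. By \eqref{low}, column $k$ has $O(k)$ admissible cells, and $n_ch_c^d/\log k\to\infty$ uniformly over them. Given $\psi\in\Psi$ and $\eta\in(0,1)$, define
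$$Z_c(t):=(n_ch_c^df(t))^{-1/2}\,(S_{n_c}-S_{\lfloor\eta n_c\rfloor})(\psi,h_c,t).$$
For $t\in O$, choose $h(t)\in(0,1]$ such that $B(t,eh(t))\subset O$ and $f\le2f(t)$ on that ball.

\begin{lem}\label{red}
The following bounds hold almost surely for each $t\in O$, with suprema over $\fh_n\le h\le h(t)$.
\begin{enumerate}
\item[(i)] For every $p$, with $C_d$ depending only on $d$,
$$\limsup_n\ (\log_2n)^{-1/2}\sup_h\sup_{g\in\cG}|G_{n,h,t}(g-\pi_pg)|\le C_d\sigma_p .$$
\item[(ii)] Let $\psi\in\Psi$ and $\eps>0$. If $\eta$ and $1/q$ are small enough, in terms of $\psi$ and $\eps$ only, then
$$\limsup_n\ (\log_2n)^{-1/2}\sup_h|G_{n,h,t}(\psi)-Z_c(t)|<\eps,$$
where $c$ is the $q$-cell of $(n,h)$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply \eqref{max} with $h=h_c$ and $x=3\log k$ in each admissible cell with $h_c\le eh(t)$. The probabilities are summable over the cells, and $C_\cH x=o((n_ch_c^d\log k)^{1/2})$. So, after division by $(n_ch_c^df(t)\log_2n)^{1/2}$, a maximum as in \eqref{max} with $m\le\zeta n_c$ has upper limit at most $c_0\sigma\sqrt{3\zeta}$.

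For (i), take $q=1$, $\zeta=e$ and any $\sigma>\sigma_p$. The functions $(g-\pi_pg)(\cdot/\rho)$ have norm at most $\sigma_p$, and $n_ch_c^d\le e^dnh^d$.

For (ii), use \eqref{dec} with $(n',h')=(n_c,h_c)$. Its first term has $\zeta=e$ and a value of $\sigma$ that tends to $0$ as $q\to\infty$. Its second term has $\sigma=2$ and $\zeta=e^{1/q}-1$. The remaining term $S_{\lfloor\eta n_c\rfloor}$ has $\sigma=2$ and $\zeta=\eta$.
\end{proof}

The next lemma is the projection argument of Finkelstein (1971).

\begin{lem}\label{func}
Suppose that the bounds of Lemma \ref{red}(i) hold at $t$. Let $\fh_n\le h_n\to0$, $b_n\ge(\log_2n)^{1/2}$ and $\lambda>0$. If
$$\limsup_nG_{n,h_n,t}(\psi)/b_n\le\lambda\quad\text{for all }\psi\in\Psi,$$
then $\dist(G_{n,h_n,t}/b_n,\lambda\cS)\to0$. If equality holds for all $\psi\in\Psi$, then $G_{n,h_n,t}/b_n\leadsto\lambda\cS$.
\end{lem}

\begin{proof}
Let $V_n^p:=(G_{n,h_n,t}(\psi_i)/b_n)_{i\le p}$. The inequalities show that $(V_n^p)_n$ is bounded and that its cluster points lie in the Euclidean ball of radius $\lambda$. In the case of equality, $\lambda u$ is a cluster point for a dense set of unit vectors $u$, hence for all of them. Applying this in dimension $p+1$ and projecting, we see that the cluster set of $(V_n^p)_n$ is the whole ball.

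By Lemma \ref{red}(i), $G_{n,h_n,t}/b_n$ is asymptotically within $C_d\sigma_p$ of $\sum_{i\le p}V^p_{n,i}\langle\cdot,\psi_i\rangle$. Moreover, if $\|\varphi\|_2\le\lambda$, then $\langle\cdot,\varphi\rangle$ is within $\lambda\sigma_p$ of $\langle\cdot,\pi_p\varphi\rangle$. Let $p\to\infty$.
\end{proof}

We also need Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2).

\begin{fact}\label{F2}
Let $Y$ be a sum of independent centred variables bounded by $U$, and let $s^2=\Var Y$. Then $\log\PP(Y>ys)\sim-y^2/2$, uniformly as $y\to\infty$ and $yU/s\to0$.
\end{fact}

Fix a compact subset of $O$ and $\tau\in(0,1)$. Uniformly on that subset, $\Var Z_c(t)\to1-\eta$ as $k,l\to\infty$. So if $\eta$ is small enough, there is $l_0$ such that
\begin{equation}\label{md}
e^{-(1+\tau)x}\le\PP\big(Z_c(t)>\sqrt{2x}\big)\le e^{-(1-\tau)x}.
\end{equation}
This holds for $t$ in the subset, for admissible cells with $l\ge l_0$, and for $x/\log k$ in any fixed compact subset of $(0,\infty)$, once $k$ is large.

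Now consider a sequence $\bh$ as in Theorem \ref{T3}. Changing finitely many terms, we may assume $\fh_n\le h_n\le1$ for all $n$. Since $\omega_\mu>0$, condition \eqref{summ} forces $h_n\to0$. List the $q$-cells of $\bh$ as $c_1,c_2,\dots$, in the order of first visit. The number of them visited up to time $n$ lies between $N_n$ and $q^2N_n$, and
\begin{equation}\label{summ2}
\sum_j\omega_\mu(h_{c_j})<\infty .
\end{equation}
Columns are visited in increasing order, every large column is visited, and column $k$ has $O(k)$ admissible cells. So there is a constant $C$, not depending on $\bh$, such that for all large $j$ the cells $c_j,\dots,c_{2j}$ belong to the deterministic set
$$\cA_j:=\{c\text{ admissible}:\ l\ge l_0,\ \sqrt j/C\le k\le Cj\}.$$
This set has $O(j^2)$ elements, and on it $\log k$ is of the order of $\log j$.

In the next two subsections we fix $\psi\in\Psi$ and rationals $\eps$, $\lambda$, $\tau$. We then choose $\eta$ and $q$ so that Lemma \ref{red}(ii) holds, \eqref{md} holds on the support of $\mu$, and $\psi=0$ on $B(0,\eta)$. Only countably many choices are involved. By Fubini's theorem, almost surely the conclusions of Lemma \ref{red} hold at $\mu$-almost every $t$.

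\subsection{The upper bound}

Let $\lambda>1$, and choose $\tau$ and $\lambda_2$ with $\lambda_1:=\lambda(1-\tau)>\lambda_2>1$. Choose $M$ with $M(\lambda_1-\lambda_2)\ge4$. For $c\in\cA_j$ let
$$W_{j,c}:=\mu\{t:Z_c(t)>(2\lambda\log j)^{1/2}\}.$$
For large $j$, \eqref{md} gives $\EE W_{j,c}\le j^{-\lambda_1}$. Then \eqref{c3} gives
$$\PP\big(W_{j,c}\ge j^{-\lambda_2}+M\bom(h_c)\big)\le(ej^{\lambda_2-\lambda_1})^M=O(j^{-4}).$$
So almost surely, $W_{j,c}<j^{-\lambda_2}+M\bom(h_c)$ for all large $j$ and all $c\in\cA_j$. This event does not involve $\bh$. On it, $\sum_jW_{j,c_j}<\infty$ by \eqref{summ2}. Hence for $\mu$-almost every $t$, $Z_{c_j}(t)\le(2\lambda\log j)^{1/2}$ for all large $j$.

If $(n,h_n)$ lies in $c_j$, then $j\le q^2N_n$, and $j\to\infty$ with $n$. Use Lemma \ref{red}(ii) and $\log_2n\le\log N_n$, and let $\eps\downarrow0$ and $\lambda\downarrow1$. We obtain, for $\mu$-almost every $t$,
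\begin{equation}\label{up}
\limsup_nG_{n,h_n,t}(\psi)/(2\log N_n)^{1/2}\le1 .
\end{equation}

\subsection{The lower bound}

Let $0<\lambda<1$, and choose $\tau,\lambda_2,\lambda_3$ with $\lambda_1:=\lambda(1+\tau)<\lambda_2<\lambda_3<1$. Let $L$ be an integer with $\eta e^{L/q}\ge2$. Call $\Gamma\subset\cA_j$ a \emph{test set} if it has $\lceil j^{\lambda_2}\rceil$ elements, all congruent modulo $L$ in both coordinates, and $\omega_\mu(h_c)\le1/j$ for each $c\in\Gamma$. There are at most $\exp(O(j^{\lambda_2}\log j))$ test sets.

Fix $t$ in the support of $\mu$ and a test set, with $j$ large. Cells in different columns use disjoint sets of observations. Cells in the same column use the disjoint regions $B(t,h_c)\setminus B(t,\eta h_c)$. By independence, Lemma \ref{BL} and \eqref{md},
$$\PP\big(\max_{c\in\Gamma}Z_c(t)\le(2\lambda\log j)^{1/2}\big)\le(1-j^{-\lambda_1})^{\sharp\Gamma/2}\le\exp(-j^{\lambda_2-\lambda_1}/2).$$
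The indicator of this event is local with radius $\max_{c\in\Gamma}h_c$. Apply \eqref{c1} with $y=j^{\lambda_3}$ and sum over the test sets. Almost surely, for all large $j$ and all test sets $\Gamma\subset\cA_j$,
\begin{equation}\label{miss}
\mu\big\{t:\max_{c\in\Gamma}Z_c(t)\le(2\lambda\log j)^{1/2}\big\}\le2\exp(-j^{\lambda_2-\lambda_1}/2)+2^{d+1}j^{\lambda_3-1}.
\end{equation}
Again this event does not involve $\bh$, and the right side tends to $0$.

By \eqref{summ2}, for large $j$ at least half of the cells $c_{j+1},\dots,c_{2j}$ satisfy $\omega_\mu(h_c)\le1/j$. At least $j/(2L^2)$ of those are congruent, so they contain a test set. By \eqref{miss} and Fatou's lemma, for $\mu$-almost every $t$ there are infinitely many $j$ such that $Z_{c_i}(t)>(2\lambda\log j)^{1/2}$ for some $i\in(j,2j]$. At the time $n$ of the first visit to $c_i$ we have $N_n\le2j$. Use Lemma \ref{red}(ii), and let $\eps\downarrow0$ and $\lambda\uparrow1$. This gives equality in \eqref{up}.

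Lemma \ref{func} now yields \eqref{lil}. Finally, if $h_n\le n^{-b}$ for large $n$ and $\omega_\mu(r)=O(r^\alpha)$, then \eqref{summ} holds because $\sum_k\sum_{l\ge bk-1}e^{-\alpha l}<\infty$. The last assertion of the theorem follows as in \S\ref{dim}. \qed

\section{Proof of Theorem \ref{T4}}\label{S6}

Take $\fh_n=n^{-a}$. For a sparse selector, almost surely there is $c>0$ such that the $j$-th visited cell has $l\ge cj$ for large $j$. For a Dini measure, $\sum_j\omega_\mu(e^{-cj})<\infty$. So (i) follows from Theorem \ref{T3} and Fubini's theorem.

We turn to (ii). Column $k$ has $O(k)$ admissible cells. Apply \eqref{md} with $x=\lambda\log k$, where $\lambda(1-\tau)>2$, and then Lemma \ref{red}(ii). For each $t\in O$ and $\psi\in\Psi$ we get, almost surely,
$$\limsup_n\sup_{n^{-a}\le h\le n^{-b}}G_{n,h,t}(\psi)/(2\log_2n)^{1/2}\le\sqrt2 .$$
This is the union bound of Varron (2012a). Call \emph{task} a pair $(\psi,\lambda)$ with $\psi\in\Psi$ and $\lambda\in(0,\sqrt2)$ rational. By Lemma \ref{func}, it suffices to build a sparse non-anticipating selector such that, for each task and each $t\in E$,
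\begin{equation}\label{goal}
\limsup_nG_{n,\hat h_n,t}(\psi)/(2\log_2n)^{1/2}\ge\lambda\quad\text{almost surely.}
\end{equation}

Choose $\gamma\in(1,2)$ with $\gamma^2b<a$. In this section,
$$n_k:=\lceil e^k\rceil,\qquad K_i:=\lceil\gamma^i\rceil,\qquad r_i:=e^{-3K_i}.$$
\emph{Block} $i$ consists of the steps $K_i<k\le K_{i+1}$. Writing $K=K_i$, we allow in this block the bandwidths
$$\rho_s:=e^{-\gamma^2bK}K^{-2s},\qquad1\le s\le M:=\Big\lfloor\frac{(a-\gamma^2b)K}{2\log K}\Big\rfloor .$$
At step $k$ we shall pick one of them, $\hat\rho_k$, from $X_1,\dots,X_{n_k}$ and auxiliary variables. We then set $\hat h_n=\hat\rho_k$ for $n_k\le n<n_{k+1}$. Since $e^{-aK}\le\rho_s\le e^{-\gamma^2bK}$, any such rule satisfies \eqref{range}, and it is sparse and non-anticipating. Whenever nothing else is specified we pick $\rho_1$.

\subsection{Choosing the targets}

\begin{lem}\label{minimax}
Suppose that $E$ carries no Dini measure. For every $i_0$ there are $i_1\ge i_0$ and probability measures $\nu_{i_0},\dots,\nu_{i_1}$ on $E$ such that
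$$\sum_{i=i_0}^{i_1}K_i\,\nu_i(B(t,r_i))\ge1\quad\text{for all }t\in E.$$
\end{lem}

\begin{proof}
Let $\chi_i(x,t):=(1-|x-t|/r_i)_+$. The probability measures on $E$ form a weakly compact convex set. The function $\sum_iK_i\iint\chi_i\,d\nu_i\,d\mu$ is affine and continuous in $\mu$ and in $(\nu_i)$. By the minimax theorem (Sion, 1958),
$$\max_{(\nu_i)}\min_{t\in E}\sum_{i=i_0}^{i_1}K_i\int\chi_i(x,t)\nu_i(dx)=\min_\mu\sum_{i=i_0}^{i_1}K_i\max_{x\in E}\int\chi_i(x,t)\mu(dt).$$
If the lemma fails, this value is less than $1$ for every $i_1$. By compactness there is then a single $\mu$ for which the sum on the right is at most $1$ for all $i_1$. A ball of radius $r_i/4$ that meets $E$ lies in some $B(x,r_i/2)$ with $x\in E$, and $\chi_i(x,\cdot)\ge1/2$ there. So $\sum_{i\ge i_0}K_i\omega_\mu(r_i/4)\le2$. Since
$$\int_{r_{i+1}/4}^{r_i/4}\omega_\mu(r)\frac{dr}r\le3(K_{i+1}-K_i)\,\omega_\mu(r_i/4),$$
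the measure $\mu$ is a Dini measure. This is a contradiction.
\end{proof}

\subsection{Serving $K$ targets in one block}

\begin{lem}\label{serve}
For each task $(\psi,\lambda)$ there are $c>0$ and $i_0$ with the following property. Let $i\ge i_0$, $K=K_i$ and $x_1,\dots,x_K\in E$. There are a rule for block $i$ and events $H_1,\dots,H_K,D$ such that:
\begin{enumerate}
\item[(a)] $\PP(H_j)\ge c$ for each $j$, and $\PP(D)\le K^{-2}$;
\item[(b)] $H_j$ depends only on auxiliary coins and on the $X_m$ with $n_{K_i}<m\le n_{K_{i+1}}$;
\item[(c)] on $H_j\setminus D$, some step $k$ of the block has $G_{n_k,\hat\rho_k,x_j}(\psi)>\lambda(2\log K)^{1/2}$.
\end{enumerate}
\end{lem}

The proof uses a theorem of Witsenhausen (1975). The maximal correlation of two random elements is the supremum of the correlations between square integrable functions of each.

\begin{fact}\label{F3}
If the pairs $(U_m,V_m)$ are i.i.d., the maximal correlation of $(U_1,\dots,U_n)$ and $(V_1,\dots,V_n)$ equals that of $U_1$ and $V_1$.
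\end{fact}

Let $B$ and $B'$ be disjoint sets of probability at most $q\le1/2$. Let $u$ and $v$ be functions of $X_1^B$ and $X_1^{B'}$, shifted so that they vanish at $\partial$. Their covariance is $-\EE u\,\EE v$. By the Cauchy--Schwarz inequality, $(\EE u)^2\le q\EE u^2$, so $(\EE u)^2\le2q\Var u$. The same holds for $v$. By Fact \ref{F3}, events $A$ and $A'$ determined by $(X_m^B)_{m\le n}$ and $(X_m^{B'})_{m\le n}$ therefore satisfy
\begin{equation}\label{corr}
\PP(A\cap A')\le\PP(A)\PP(A')+2q .
\end{equation}

\begin{proof}[Proof of Lemma \ref{serve}]
Choose $\lambda<\lambda_1<\sqrt2$ and an integer $L$ with
$$\lambda_1^2<2(1-e^{-L}),\qquad(\lambda_1-\lambda)^2e^L>5 .$$
We use only the steps $k=K+L,K+2L,\dots$ of the block. All estimates below are uniform in the targets $x_j$. The sets
$$R_s:=\bigcup_jB(x_j,\rho_s)\setminus\bigcup_jB(x_j,K^{-2}\rho_s),\qquad1\le s\le M,$$
are disjoint and have probability $O(Ke^{-bK})$. Let $\varphi_{s,j}:=\psi((\cdot-x_j)/\rho_s)1_{R_s}$ and
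$$Y_{k,s,j}:=(n_k\rho_s^df(x_j))^{-1/2}\sum_{n_{k-L}<m\le n_k}\big(\varphi_{s,j}(X_m)-P\varphi_{s,j}\big).$$
The set $R_s$ contains all of $B(x_j,\rho_s)$ except a fraction at most $1/K$ of its volume. Hence, as $K\to\infty$, the variance of $Y_{k,s,j}$ tends to $1-e^{-L}$, and that of $G_{n_k,\rho_s,x_j}(\psi)-Y_{k,s,j}$ tends to $e^{-L}$. Both are sums of independent centred terms of size $O(e^{-(1-ad)K/2})$. Put $p:=1/(4KM)=K^{-2+o(1)}$. For large $K$, Fact \ref{F2} gives
\begin{align}
\PP\big(Y_{k,s,j}>\lambda_1(2\log K)^{1/2}\big)&\ge p,\label{hit}\\
\PP\big(|G_{n_k,\rho_s,x_j}(\psi)-Y_{k,s,j}|>(\lambda_1-\lambda)(2\log K)^{1/2}\big)&\le K^{-5}.\label{rem}
\end{align}
Let $D$ be the union of the events in \eqref{rem}. There are at most $K^3$ of them, so $\PP(D)\le K^{-2}$.

Intersect each event in \eqref{hit} with the success of its own independent coin, so that the resulting event $A_{k,s,j}$ has probability exactly $p$. At step $k$, if some $A_{k,s,j}$ occurs, pick $\hat\rho_k=\rho_s$ with the smallest such $s$. Say that target $j$ is \emph{served} at step $k$ if $A_{k,s,j}$ occurs for the chosen $s$. By \eqref{corr}, this has probability at least
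$$\sum_s\Big(p-\sum_{s'<s}\sum_{j'}\PP(A_{k,s,j}\cap A_{k,s',j'})\Big)\ge Mp-M^2K\big(p^2+O(Ke^{-bK})\big)\ge\frac1{8K}$$
for large $K$. The steps we use involve disjoint sets of observations, and there are at least $(\gamma-1)K/(2L)$ of them. Let $H_j$ be the event that $j$ is served at least once. Then $\PP(H_j)\ge c:=1-e^{-(\gamma-1)/(16L)}$. Properties (b) and (c) hold by construction.
\end{proof}

\subsection{Conclusion}

List the tasks so that each appears infinitely often. To the successive entries of this list, attach disjoint intervals of blocks given by Lemma \ref{minimax}. Start each interval beyond the index $i_0$ that Lemma \ref{serve} requires for its task. In block $i$ of such an interval, draw $K_i$ targets independently from $\nu_i$, independently of everything else. Then apply the rule of Lemma \ref{serve}, which is Borel in the targets. This defines the selector.

Fix $t\in E$ and a task $(\psi,\lambda)$. For a block $i$ devoted to this task, let $F_i$ be the event that some target lies in $B(t,r_i)$ and that $H_j$ occurs for the first such target $x_j$. By (b), the $F_i$ are independent. With $a_i:=K_i\nu_i(B(t,r_i))$,
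$$\PP(F_i)\ge c(1-e^{-a_i})\ge\tfrac c2\min(a_i,1).$$
These probabilities add up to at least $c/2$ over each interval devoted to the task. So almost surely infinitely many $F_i$ occur. Since $\sum_iK_i^{-2}<\infty$, only finitely many of the events $D$ occur.

Finally, if $|x_j-t|\le r_i$, the Lipschitz property of $\psi$ gives
$$|S_{n_k}(\psi,\hat\rho_k,t)-S_{n_k}(\psi,\hat\rho_k,x_j)|=O(n_kr_i/\hat\rho_k)=O(e^{(\gamma+a-3)K_i})=o(1).$$
Also $f(x_j)/f(t)\to1$ and $\log K_i\sim\log_2n_k$. Thus (c) implies \eqref{goal}. \qed

\section{Proof of Theorem \ref{T5}}\label{S7}

We use the notation of \S\ref{S5}. Fix $t\in O$, $\psi\in\Psi$, $\eps>0$ and $\lambda>1$. Choose $\tau$ with $\lambda(1-\tau)>1$, and then $\eta$ and $q$ so that Lemma \ref{red}(ii) and \eqref{md} hold.

The integer $m=\lfloor\eta n_c\rfloor$ depends only on the column $k$ of $c$. Let $\mathcal D_k$ be the set of admissible cells of column $k$ that have $l\ge l_0$ and contain a bandwidth in $[(\eta/3)^{1/d}\hat h_m,\hat h_m]$. Its cardinality is bounded by a constant $C$. Since the selector is non-anticipating, $\mathcal D_k$ is independent of the variables $Z_c(t)$ of column $k$, which involve only the $X_i$ with $i>m$. By \eqref{md}, for large $k$,
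$$\PP\big(\max_{c\in\mathcal D_k}Z_c(t)>(2\lambda\log k)^{1/2}\big)\le Ck^{-\lambda(1-\tau)},$$
and this is summable.

Almost surely, for large $k$ and every $n$ in column $k$, monotonicity gives $(m/n)^{1/d}\hat h_m\le\hat h_n\le\hat h_m$, and $m/n\ge\eta/3$. So the $q$-cell of $(n,\hat h_n)$ belongs to $\mathcal D_k$. Use Lemma \ref{red}(ii), and let $\eps\downarrow0$ and $\lambda\downarrow1$. We get
$$\limsup_nG_{n,\hat h_n,t}(\psi)/(2\log_2n)^{1/2}\le1\quad\text{almost surely.}$$
The first part of Lemma \ref{func} completes the proof. \qed

\end{document}
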